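# A HALPERN-TYPE FORWARD-BACKWARD ALGORITHM IN $L_p$: DIVERGENCE ABOVE A CRITICAL ORDER, AND SHARPNESS FOR COMMUTING LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** Adamu, Kitkuan and Seangwattana state that their inertial Halpern-type forward-backward algorithm converges in $L_p$, $2<p<\infty$, when the forward operator is inverse strongly accretive of order $p$. For every such $p$, a linear operator of that order is constructed for which all step sizes bounded away from zero fail. More generally, put
$$q_*=\max\Big\{2,\frac{2p^2}{3p-1}\Big\}.$$
For orders $q>q_*$, no step size bound depending only on $p$, $q$ and the accretivity constant guarantees convergence in $L_p([-1,1])$, even for linear equations. For $2\le q<q_*$, such a bound exists when the two operators are linear and commute, although the forward step may be expansive. Thus the order $2$ cannot be raised if $p\le(3+\sqrt5)/2$, while the threshold for commuting linear problems in $L_5([-1,1])$ is $25/7$. Below the threshold, the exact exponent of the worst-case residual of the linear forward iteration with a small constant step is also found.

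**MSC:** 47H06, 47J25, 47B44, 47A10

**Keywords:** inverse strongly accretive of order $q$, forward-backward splitting, counterexample, resolvent estimate

## 1. Introduction

Let $E$ be a smooth real Banach space, let $A:E\to E$ be accretive and let $B:E\multimap E$ be m-accretive. We are concerned with the problem
$$\text{find}\quad z\in E\quad\text{such that}\quad 0\in(A+B)z.\tag{1.1}$$
Forward-backward methods for (1.1) combine the step $I-\lambda A$ with the resolvent $K^B_\lambda=(I+\lambda B)^{-1}$. The usual hypothesis is that $A$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$*:
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,$$
where $j_q$ is the generalized duality map. Up to the value of $\alpha$, the hypothesis weakens as $q$ grows.

In 2012, López et al [9] studied such methods in uniformly convex, $q$-uniformly smooth spaces, where $I-\lambda A$ is nonexpansive for small $\lambda$. In 2016, Pholasa et al [11] proved strong convergence of a relaxed Halpern-type scheme. In 2019, Cholamjiak and Shehu [3] added inertia to the scheme of [9]. In 2022, Adamu et al [1] combined the two devices as follows.

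**Algorithm 1.1.** **Step 0.** Take $u,x_0,x_1\in E$ and put $n=1$.

**Step 1.** Pick $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Compute
$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)\big(\beta_nu+(1-\beta_n)K^B_{\lambda_n}(I-\lambda_nA)y_n\big).\end{cases}$$

**Step 3.** Increase $n$ by one and return to Step 1.

Here $\beta_n,\gamma_n\in(0,1)$ and $\epsilon_n,\lambda_n>0$ satisfy

(C1) $\beta_n\to0$ and $\sum\beta_n=\infty$,

(C2) $\sum\epsilon_n<\infty$ and $\epsilon_n/\beta_n\to0$,

(C3) $\inf\lambda_n>0$ and $\sup\gamma_n<1$.

The bound on $\gamma_n$ is explicit in [11] and tacit in [1]. In [1] the $\alpha_n$ are also capped by a constant, which plays no role below.

Theorem 3.5 of [1] asserts strong convergence under the bound $\kappa_q\lambda_n^{q-1}<\alpha q$, where $\kappa_q$ is the smoothness constant of $E$. Corollary 3.6 of [1] applies it to operators of order $p$ in $L_p$, $2<p<\infty$.

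**Remark 1.2.** These spaces are $2$-uniformly smooth, but not $q$-uniformly smooth for any $q>2$. The argument of [1] therefore covers the order $2$ and no higher order. This leaves open whether the corollary holds with some finite constant in place of $\kappa_p$ and, if it does not, which orders are admissible.

Motivated by Remark 1.2, we prove that no finite constant works for any order
$$q>q_*:=\max\Big\{2,\frac{2p^2}{3p-1}\Big\}$$
(Theorem 3.4). Since $q_*<p$, the corollary fails whatever finite value is given to $\kappa_p$. Our examples have $A$ linear and $B=0$. We then prove that a finite constant does work for $2\le q<q_*$ when $A$ and $B$ are linear and commute (Theorem 3.7). Both results depend on how closely the spectrum of an operator of order $q$ can approach the imaginary axis.

The closest spectral work that we know is due to Glück [5]. He showed, under regularity assumptions, that generators of contraction semigroups on real $L_p$, $p\ne2$, have no nonzero imaginary spectrum. Lemma 3.5 is a quantitative statement of this kind. Our examples are nonlocal convolution operators whose dissipation vanishes to order greater than two. For differential operators and powers of the Laplacian, obstructions to such behaviour were found by Langer and Maz'ya [7] and by Li and Sire [8]. The passage from resolvent bounds to decay and to power boundedness follows known lines; see Nevanlinna [10], Dungey [4] and Seifert [12].

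## 2. Preliminaries

From now on, $2<p<\infty$ and $E$ is the real space $L_p([-1,1])$. A prime denotes the conjugate exponent, so $1<p'<2$. Unless stated otherwise, positive constants $c,C$ depend only on the exponents involved. Spectra refer to the complexification, on which real operators keep their norms.

We have $j_p(x)=|x|^{p-2}x$, and a linear $A$ is $\alpha$-isa of order $q$ exactly when
$$\langle Ax,j_p(x)\rangle\ge\alpha\|Ax\|^q\|x\|^{p-q}\qquad(x\neq0).\tag{2.1}$$
Replacing $A$ by $\alpha^{1/(q-1)}A$, and rescaling $B$ and the steps accordingly, reduces everything to $\alpha=1$. In that case $\|A\|\le1$, $\|e^{-tA}\|\le1$ for $t\ge0$, and $A$ is also $1$-isa of every higher order.

We first record two known results.

**Lemma 2.1** ([1, 11]). *Let $A$ be $\alpha$-isa of order $2$, let $B$ be m-accretive, and suppose (1.1) has a solution. If (C1)–(C3) hold and $\sup\lambda_n<2\alpha/(p-1)$, then Algorithm 1.1 converges strongly to a solution.*

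**Lemma 2.2** ([6]). *If $A$ is bounded, linear and accretive, then $\|Ay\|^2\le4\|y\|\|A^2y\|$. By iteration, $\|Ay\|\le C_k\|y\|^{1-1/k}\|A^ky\|^{1/k}$ for every integer $k\ge2$.*

Next we collect some scalar inequalities. Put
$$\phi(a)=\frac{|a|^{p'}}{p'},\qquad g(a)=|a|^{p'-1}\operatorname{sgn}a,\qquad Q_k(a,\xi)=|\xi|^k(|a|+|\xi|)^{p'-k},$$
with $Q_k(0,0)=0$. The map $g$ inverts $j_p$, and $Q_k$ is nonincreasing in $k$.

**Lemma 2.3.** *For real $a,\xi,h$ and $b=a+\xi$,*

(i) $\xi(g(b)-g(a))\ge(p'-1)Q_2(a,\xi)$;

(ii) $|g(a+h\xi)-g(a)|^p\le C(1+|h|)^pQ_p(a,\xi)$;

(iii) $\phi(b)-\phi(a)-g(a)\xi\ge c|g(b)-g(a)|^p$;

(iv) $|\xi(g(a)+g(b))-2\phi(b)+2\phi(a)|\le CQ_3(a,\xi)$.

*Proof.* Between $a$ and $b$ the derivative of $g$ is at least $(p'-1)(|a|+|\xi|)^{p'-2}$. This gives (i), and shows that the left side of (iii) is at least $cQ_2$.

Use Taylor's formula when $|\xi|\le|a|/2$, and estimate each term separately otherwise. This gives (iv) and
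$$|g(b)-g(a)|\le C|\xi|(|a|+|\xi|)^{p'-2}=CQ_p^{1/p}.$$
Replacing $\xi$ by $h\xi$ multiplies the middle expression by at most $\max\{1,|h|\}$, which proves (ii). Finally, (iii) follows from $Q_2\ge Q_p$. ∎

The next lemma drives the counterexample. It provides a random variable whose heavy tail produces a gain of order at most three.

**Lemma 2.4.** *Let $r=\min\{p,3\}$. There is a symmetric real random variable $H$, with $\mathbf E|H|^\tau<\infty$ for $0<\tau<\min\{p,1+p'\}$, such that, with $m=\mathbf EH^2$,*
$$\mathbf E\phi(a+H\xi)-\phi(a)\le\frac m2\,\xi\big(g(a+\xi)-g(a)\big)-cQ_r(a,\xi)\qquad(a,\xi\in\mathbb R).$$

*Proof.* Let $X=\tan\Theta$, where $\Theta$ has density proportional to $\cos^{p'}\theta$ on $(-\pi/2,\pi/2)$. The classical averaging over rotations gives
$$\mathbf E|a+bX|^{p'}=(a^2+b^2)^{p'/2}.\tag{2.2}$$
Also $\mathbf E|X|^\tau<\infty$ for $0<\tau<1+p'$, and integration by parts gives $\mathbf EX^2=1/(p'-1)$.

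Let $R\ge1$ be independent of $X$, with $\mathbf P(R>t)=t^{-r}$ for $t\ge1$. Let $Y>0$ have density $2t\,\mathbf P(R>t)/\mathbf ER^2$, and put
$$F(y)=\mathbf E(1+y^2Y^2)^{p'/2-1}.$$
Then $F$ is continuous and $0<F(y)<1$ for $y>0$. For $0<y\le1$ we have $1-F(y)\ge c\,\mathbf P(Y>1/y)\ge cy^{r-2}$. For all $y>0$ we have $F(y)\le y^{p'-2}\mathbf EY^{p'-2}\le Cy^{p'-2}$. Since $0<r-2\le1$, these facts give
$$F(y)^{1/(p'-2)}\ge1+c(y+y^{r-2})\qquad(y\ge0).$$
Write $w=(t/(1+t))^{r-2}\in[0,1]$. We can therefore fix $D\ge1$ such that, for all $t\ge0$,
$$F(Dt)^{1/(p'-2)}\ge1+2t+t^{r-2}\ge(1+t)(1+w).$$
Hence $F(Dt)\le(1+t)^{p'-2}(1-cw)$.

Set $H=DRX$, so that $m=D^2\mathbf ER^2/(p'-1)$. For $a\ne0$, (2.2) gives
$$\begin{aligned}\mathbf E\phi(a+H\xi)-\phi(a)&=D^2\xi^2\,\mathbf E\int_0^Rt\,(a^2+D^2t^2\xi^2)^{p'/2-1}dt\\&=\frac{(p'-1)m}2\,\xi^2|a|^{p'-2}F(D|\xi/a|)\\&\le\frac{(p'-1)m}2\,(Q_2-cQ_r).\end{aligned}$$
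Now apply Lemma 2.3(i). The case $a=0$ follows by continuity. ∎

The last lemma will show that the phases of an approximate eigenfunction are well spread. We use normalized measure on $\mathbb R/\pi\mathbb Z$, and a dot denotes $d/d\theta$.

**Lemma 2.5.** *There are $M,c_0>0$ with the following property. Let $\nu$ be a probability measure on $\mathbb R/\pi\mathbb Z$, and suppose that $N=|\sin|^{p'}*\nu$ satisfies $\|\dot N\|_1\le4\eta$, where $\eta>0$. For every integer $\ell\ge1$ with $\ell^{p'}\eta\le c_0$, there is $\theta$ such that*
$$|\dot N(\theta)|\le8\eta,\qquad\nu\{\vartheta:|\sin(\theta-\vartheta)|\le M/\ell\}\ge\frac1{2\ell}.$$

*Proof.* Write $\psi=|\sin|^{p'}=\sum e_ke^{2ik\theta}$. The identity $\dot\psi\sin\theta=p'\psi\cos\theta$ gives
$$(k+1+p'/2)e_{k+1}=(k-p'/2)e_k.$$
So no $e_k$ vanishes, and the numbers $d_0=0$, $d_k=1/(2ike_k)$ satisfy
$$|d_k|\le C|k|^{p'},\qquad|d_{k+1}-d_k|\le C(1+|k|)^{p'-1}.$$

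Put $h=\sum(1-|k|/\ell)_+d_ke^{2ik\theta}$. By Parseval's identity, $\|h\|_2\le C\ell^{p'+1/2}$ and $\|h\sin\|_2\le C\ell^{p'-1/2}$. The Cauchy–Schwarz inequality with weight $1+\ell^2\sin^2\theta$ then gives $\|h\|_1\le C\ell^{p'}$. If $F_\ell$ is the Fejér kernel and $c_0$ is small, it follows that
$$\|F_\ell*\nu-1\|_1=\|h*\dot N\|_1\le1/16.$$

We have $0\le F_\ell\le\min\{\ell,1/(\ell\sin^2\theta)\}$. Hence, for a large absolute constant $M$, the restriction $F_\ell^0$ of $F_\ell$ to $\{|\sin\theta|\le M/\ell\}$ satisfies $\|F^0_\ell*\nu-1\|_1\le1/8$. Thus $F^0_\ell*\nu\ge1/2$ outside a set of measure at most $1/4$. Also $|\dot N|\le8\eta$ outside a set of measure at most $1/2$. Choose $\theta$ outside both sets and use $F^0_\ell\le\ell$. ∎

## 3. Main result

The following setting is used throughout this section.

**Assumption 3.1.** The space is $E=L_p([-1,1])$ with $2<p<\infty$, and the parameters satisfy (C1)–(C3).

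For $2\le q\le p$, define $s=s(p,q)$ by
$$s'=\chi q',\qquad\chi=\max\Big\{1,\frac1{p'}+\frac1{(p')^2}\Big\}.\tag{3.1}$$
Then $q_*=2/(2-\chi)$, so $s-2$ has the sign of $q-q_*$. Moreover $s(p,p)=\min\{p,1+p'\}$, and $\chi>1$ exactly when $p>(3+\sqrt5)/2$.

For the construction, identify $E$ isometrically with the $\ell_p$-sum of the spaces $L_p(\mathbb R/2\pi k\mathbb Z)$, $k\ge1$, each with normalized measure. Let $S_h$ be the translation $x\mapsto x(\cdot+h)$ on all the circles. Let $\zeta_k(x)$ be the Fourier coefficient of the $k$th component of $x$ at frequency $1/k$. Then
$$|\zeta_k(x)|\le\|x\|,\qquad\zeta_k(S_hx)=e^{ih/k}\zeta_k(x).$$

**Lemma 3.2.** *There are a linear $1$-isa operator $A_0$ of order $p$ and a number $c_1>0$ such that $\zeta_k\circ A_0=a_k\zeta_k$, where*
$$a_k=ic_1/k+O(k^{-\tau})\qquad\text{for every }2<\tau<s(p,p).$$

*Proof.* Take $H,m,r$ from Lemma 2.4, and put $\Delta=S_1-I$ and $\Delta^*=S_{-1}-I$. For a small $\delta>0$, define the bounded operator
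$$Ax=\frac m2\Delta^*\Delta x+x-\mathbf E\big[S_H(x+H\Delta^*x)\big]+\delta(S_1-S_{-1})x.$$
Fix $x$. Let $v=j_p(x)$, so that $x=g(v)$, and let $w=v+H\Delta v$. By translation invariance,
$$\langle Ax,v\rangle=\frac m2\int\Delta v\,\Delta g(v)+\mathbf E\int g(S_Hv)(S_Hv-w)-\delta\int\Delta v\,\big(g(v)+g(S_1v)\big).$$
By Lemma 2.3(iii), the middle term is at least
$$\int\big(\phi(v)-\mathbf E\phi(w)\big)+c\,\mathbf E\|g(w)-S_Hx\|^p.$$
Since $\int\phi(S_1v)=\int\phi(v)$, Lemma 2.3(iv) bounds the modulus of the last term by $C\delta\int Q_3(v,\Delta v)$. Now apply Lemma 2.4 and the inequality $Q_r\ge\max\{Q_3,Q_p\}$. For small $\delta$ we obtain
$$\langle Ax,v\rangle\ge c\int Q_p(v,\Delta v)+c\,\mathbf E\|g(w)-S_Hx\|^p.\tag{3.2}$$

On the other hand,
$$\|Ax\|\le C\|\Delta x\|+\mathbf E\|x-g(w)\|+\mathbf E\|g(w)-S_Hx\|.$$
By Lemma 2.3(ii) and $\mathbf E|H|<\infty$, the first two terms are at most $C(\int Q_p(v,\Delta v))^{1/p}$. Comparison with (3.2) gives $\|Ax\|^p\le C\langle Ax,v\rangle$. So a positive multiple $A_0$ of $A$ is $1$-isa of order $p$.

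Finally, $A$ multiplies the coefficient at frequency $\omega=1/k$ by
$$m(1-\cos\omega)+1-\mathbf Ee^{i\omega H}-(e^{-i\omega}-1)\mathbf E[He^{i\omega H}]+2i\delta\sin\omega.$$
Since $2<\tau<3$ and $\mathbf E|H|^\tau<\infty$,
$$\mathbf Ee^{i\omega H}=1-\frac m2\omega^2+O(\omega^\tau),\qquad\mathbf E[He^{i\omega H}]=im\omega+O(\omega^{\tau-1}).$$
The quadratic terms $\frac m2\omega^2+\frac m2\omega^2-m\omega^2$ cancel, leaving $2i\delta\omega+O(\omega^\tau)$. ∎

Lower orders are reached by adding a small multiple of the identity.

**Lemma 3.3.** *Let $2\le q\le p$, and let $\sigma<s$ be sufficiently close to $s$. There are $d>0$ and linear $1$-isa operators $A_k$ of order $q$ such that $\zeta_k\circ A_k=\mu_k\zeta_k$ and, for large $k$,*
$$|\mu_k|\ge ck^{-d},\qquad|\operatorname{Re}\mu_k|\le Ck^{-d\sigma}.$$
*If $q=p$, one may take $A_k=A_0$ for all $k$.*

*Proof.* The case $q=p$ is Lemma 3.2, so let $q<p$. For $0<\varepsilon\le1$ put $L=\varepsilon^{1-p'/q'}$ and $A=\frac14(LA_0+\varepsilon I)$. Let $\|x\|=1$ and $t=\|A_0x\|$. Then
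$$Lt^p+\varepsilon\ge(Lt^p)^{q/p}\varepsilon^{1-q/p}=(Lt)^q,$$
and also $Lt^p+\varepsilon\ge\varepsilon^q$. Therefore
$$\langle Ax,j_p(x)\rangle\ge\tfrac14\max\{Lt,\varepsilon\}^q\ge\tfrac14(2\|Ax\|)^q\ge\|Ax\|^q,$$
so $A$ is $1$-isa of order $q$.

Define $\tau$ by $\tau'=\sigma'p'/q'$. By (3.1), $\tau$ increases to $s(p,p)>2$ as $\sigma$ increases to $s$. Let $A_k$ be the operator above with $\varepsilon=k^{-\tau q'/p'}$. Then $Lk^{-\tau}=\varepsilon$ and $L/k=\varepsilon^{1/\sigma}$. Since $\mu_k=\frac14(La_k+\varepsilon)$, the assertion holds with $d=\tau q'/(p'\sigma)$. ∎

To treat the algorithm, put $b_n=(1-\gamma_n)\beta_n$ and $t_n=(1-\gamma_n)(1-\beta_n)/(1-b_n)$. Step 2 becomes
$$x_{n+1}=b_nu+(1-b_n)W_ny_n,\qquad W_n=(1-t_n)I+t_nK^B_{\lambda_n}(I-\lambda_nA).\tag{3.3}$$
Here $b_n\to0$, $\sum b_n=\infty$, $t_n\le1$ and $\inf t_n>0$.

**Theorem 3.4.** *Let $q>q_*$, $\alpha>0$ and $B=0$, and let any parameters satisfying (C1)–(C3) be given. There is a bounded linear $\alpha$-isa operator $A$ of order $q$ on $E$ with the following property. For every anchor $u$, there is a nonempty open set of points $x_1$ from which $\|x_n\|$ grows at least geometrically, whatever $x_0$ and the admissible $\alpha_n$ are.*

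*If $q\ge p$, the same operator serves for all such parameters.*

*Proof.* We may assume $\alpha=1$ and $q\le p$. Put $\lambda=\inf t_n\lambda_n>0$. Since $s>2$, we can apply Lemma 3.3 with $\sigma>2$ and fix $k$ such that $\mu_k\ne0$ and $\operatorname{Re}\mu_k\le\lambda|\mu_k|^2/4$. For every $n$,
$$|1-t_n\lambda_n\mu_k|^2\ge1+\lambda^2|\mu_k|^2/2=:\rho^2>1.$$
Take $A=A_k$, which is $A_0$ if $q=p$, and put $z_n=|\zeta_k(x_n)|$. Here $W_n=I-t_n\lambda_nA$ and $\|y_n-x_n\|\le\epsilon_n$. So (3.3) gives
$$z_{n+1}\ge(1-b_n)\rho z_n-C_u,\qquad C_u=\|u\|+\rho\sup_n\epsilon_n.$$
The products $\Pi_n=\prod_{i\le n}\big((1-b_i)\rho\big)$ grow geometrically because $b_n\to0$. By induction,
$$\|x_{n+1}\|\ge z_{n+1}\ge\Pi_n\Big(z_1-C_u\sum_{i\ge1}\Pi_i^{-1}\Big).$$
The bracket is positive on a nonempty open set of points $x_1$. ∎

We now turn to the sharpness of $q_*$.

**Lemma 3.5.** *Let $p>(3+\sqrt5)/2$ and $2\le q\le p$. For every linear $1$-isa operator $A$ of order $q$ on $E$ and every real $\omega$ with $0<|\omega|\le2$, the operator $A-i\omega$ is invertible and*
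$$\|(A-i\omega)^{-1}\|\le C|\omega|^{-s}.$$

*Proof.* By conjugation, assume $\omega>0$. Let $f$ be a unit vector of complex $L_{p'}$ with $\|(A^*-i\omega)f\|\le\eta\omega$, where $\eta>0$. We claim that
$$\omega\le C\eta^{s'-1}.\tag{3.4}$$
This says that $A^*-i\omega$ is bounded below by $c\omega^s$. The lemma then follows, because the spectrum of $A^*$ lies in the closed right half-plane and its boundary points are approximate eigenvalues. Since $\omega\le2$, it suffices to prove (3.4) for small $\eta$.

Write $f=|f|e^{-i\vartheta}$, and put
$$v_\theta=\operatorname{Im}(e^{i\theta}f)=|f|\sin(\theta-\vartheta),\qquad N(\theta)=\|v_\theta\|^{p'}.$$
Then $N=|\sin|^{p'}*\nu$, where $\nu$ is the distribution of $\vartheta$ modulo $\pi$ under the density $|f|^{p'}$. For $x\in E$,
$$|\langle Ax,v_\theta\rangle-\omega\langle x,\dot v_\theta\rangle|\le\eta\omega\|x\|.\tag{3.5}$$
Taking $x=g(v_\theta)$ and using accretivity, we get $\dot N=p'\langle g(v_\theta),\dot v_\theta\rangle\ge-2\eta$. As $\dot N$ has mean zero, $\|\dot N\|_1\le4\eta$. The mean of $N$ is at least $1/2$, so $1/4\le\|v_\theta\|\le1$ for all $\theta$ when $\eta$ is small.

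Suppose that $w$ is real and $\|w-v_\theta\|\le1/8$. Then $x=g(w)$ has norm bounded above and below, and (2.1) gives
$$\langle Ax,v_\theta\rangle\ge c\|Ax\|^q-\|Ax\|\|w-v_\theta\|\ge-C\|w-v_\theta\|^{q'}.$$
Together with (3.5), this yields
$$\omega\langle g(w),\dot v_\theta\rangle\ge-C\eta\omega-C\|w-v_\theta\|^{q'}.\tag{3.6}$$

Let $\ell=\lfloor(\kappa/\eta)^{1/p'}\rfloor$, where the constant $\kappa\in(0,c_0]$ is fixed below. Once $\kappa$ is fixed, $\ell$ is large for small $\eta$. Take $\theta$ from Lemma 2.5. Since Lebesgue measure has no atoms, there is a set
$$Z\subset\{|\sin(\theta-\vartheta)|\le M/\ell\}\qquad\text{with}\qquad\int_Z|f|^{p'}=\frac1{2\ell}.$$
Define $w=v_\theta$ off $Z$ and $w=-(2M/\ell)|f|\operatorname{sgn}\dot v_\theta$ on $Z$. Then $\|w-v_\theta\|\le C\ell^{-1-1/p'}$. On $Z$ we have $|\dot v_\theta|\ge|f|/2$, and hence
$$(g(w)-g(v_\theta))\,\dot v_\theta\le-\tfrac12(2^{p'-1}-1)(M/\ell)^{p'-1}|f|^{p'}.$$
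It follows that $\langle g(w),\dot v_\theta\rangle\le8\eta-c\ell^{-p'}$. Now (3.6) gives
$$\omega(c\ell^{-p'}-C\eta)\le C\ell^{-(1+1/p')q'}=C\ell^{-p's'},$$
with constants independent of $\kappa$. Fix $\kappa$ so small that the bracket is at least $c\ell^{-p'}/2$. Then $\omega\le C\ell^{-p'(s'-1)}$, which proves (3.4). ∎

**Lemma 3.6.** *Let $2\le q<q_*$. There is $\Lambda=\Lambda(p,q)>0$ such that every linear $1$-isa operator $A$ of order $q$ on $E$ admits a norm $\|\cdot\|_A$ with these properties:*

(i) $\|x\|\le\|x\|_A\le2\|x\|$;

(ii) *$I-\lambda A$ is nonexpansive for $\|\cdot\|_A$ when $0<\lambda\le2\Lambda$;*

(iii) *every linear contraction of $E$ commuting with $A$ is nonexpansive for $\|\cdot\|_A$.*

*Proof.* The hypothesis forces $p>(3+\sqrt5)/2$ and $s<2$. For a small $c_2>0$, let
$$G=\{z:|z|<2,\ \operatorname{Re}z>c_2|\operatorname{Im}z|^s\}.$$
For $z\notin G$ with $0<|z|\le2$, we have $\|(z-A)^{-1}\|\le C|z|^{-s}$. Indeed, when $|\operatorname{Re}z|\le c_2|\operatorname{Im}z|^s$ this follows from Lemma 3.5 and a Neumann series. Further to the left it follows from accretivity, and on $|z|=2$ from $\|A\|\le1$.

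Put $T_t=e^{-tA}$. For $k\ge2$, apply Cauchy's formula to $z^ke^{-tz}$ on $\partial G$, indented to the left of $0$. The contribution of the indentation vanishes as it shrinks. Since $\operatorname{Re}z\ge c|z|^s$ on $\partial G$,
$$\|A^kT_t\|\le C\int_{\partial G}|z|^{k-s}e^{-ct|z|^s}|dz|\le C_kt^{-(k+1-s)/s}.\tag{3.7}$$
By Lemma 2.2, $\|AT_t\|\le C_kt^{-(k+1-s)/(ks)}$. Since $s<2$, we can fix $k$ with $(k+1-s)/(ks)>1/2$. As $\|A^2T_t\|\le\min\{1,\|AT_{t/2}\|^2\}$, we obtain
$$\int_0^\infty\|A^2T_t\|\,dt\le C_*,$$
where $C_*$ depends only on $p$ and $q$.

Put $\Lambda=1/(4C_*)$ and
$$\|x\|_A=\|x\|+4\Lambda\int_0^\infty\|A^2T_tx\|\,dt.$$
Properties (i) and (iii) are immediate. For (ii), let $J=\int_0^\lambda\|A^2T_tx\|\,dt$. Then $\|T_\lambda x\|_A\le\|x\|_A-4\Lambda J$, and Taylor's formula gives $\|(T_\lambda-I+\lambda A)x\|\le\lambda J$. Therefore
$$\|(I-\lambda A)x\|_A\le\|x\|_A-(4\Lambda-2\lambda)J\le\|x\|_A.\qquad∎$$

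**Theorem 3.7.** *Let $2\le q<q_*$. Let $A$ be linear and $\alpha$-isa of order $q$ on $E$, and let $B$ be m-accretive with linear resolvents that commute with $A$. If (C1)–(C3) hold and*
$$\lambda_n\le\Lambda(p,q)\,\alpha^{1/(q-1)},$$
*then Algorithm 1.1 converges strongly to a solution of (1.1), for all $u,x_0,x_1$.*

*Proof.* Assume $\alpha=1$. By Lemma 3.6, each $W_n$ in (3.3) is nonexpansive for $\|\cdot\|_A$. Hence the distance $\delta_n$, in this norm, between $x_n$ and the iterate without inertia satisfies $\delta_{n+1}\le(1-b_n)\delta_n+2\epsilon_n$. So $\delta_n\to0$, and we may assume $y_n=x_n$.

The operator $V=I-2\Lambda A$ is power bounded. By the mean ergodic theorem, its Cesàro means converge strongly to the projection $P$ onto $\ker A$ along $\overline{\operatorname{ran}}\,A$. This projection commutes with the resolvents of $B$. Thus $\{Px_n\}$ is generated by Algorithm 1.1 with forward operator $0$ and anchor $Pu$. By Lemma 2.1 it converges to a zero of $B$. The limit lies in $\ker A$, so it solves (1.1).

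It remains to show that $(I-P)x_n\to0$. Put $U=(I+V)/2=I-\Lambda A$. The binomial formula gives $\|U^jA\|=O(j^{-1/2})$, so $U^jy\to0$ for $y\in\overline{\operatorname{ran}}\,A$.

Each $W_n$ is a convex combination of $I$, $K^B_{\lambda_n}$ and $K^B_{\lambda_n}U$. The last weight is $t_n\lambda_n/\Lambda$, which is bounded away from zero. A product of $k$ consecutive $W_n$ is therefore an average of operators $KU^j$, where $K$ is a contraction and $j$ is a sum of $k$ independent Bernoulli variables with means bounded away from zero. Consequently,
$$\lim_{k\to\infty}\sup_{i\ge0}\|W_{i+k}\cdots W_{i+1}y\|=0\qquad(y\in\overline{\operatorname{ran}}\,A).\tag{3.8}$$

By (3.3), $(I-P)x_{n+1}$ is a convex combination of $W_n\cdots W_1(I-P)x_1$ and the uniformly bounded vectors $W_n\cdots W_{i+1}(I-P)u$, $1\le i\le n$. The $i$th of these has weight at most $b_i$. For fixed $k$, the total weight of the indices $i>n-k$ tends to zero. The remaining vectors are uniformly small for large $k$, by (3.8). Hence $(I-P)x_n\to0$. ∎

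For small $p$, Lemma 2.1 and Theorem 3.4 settle the question without any linearity or commutation hypothesis.

**Corollary 3.8.** *Let $2<p\le(3+\sqrt5)/2$, $q\ge2$ and $\alpha>0$. Consider all solvable problems (1.1) in $E$ with $A$ $\alpha$-isa of order $q$ and $B$ m-accretive. A common positive upper bound on the steps that guarantees convergence of Algorithm 1.1 under (C1)–(C3) exists if and only if $q=2$.*

**Remark 3.9.** For $q>2$, the change of norm in Lemma 3.6 is needed. On $E\cong E\oplus_pE$, let $T(x,y)=((p-1)x-py,\,y)$. This operator is accretive by Young's inequality, $\|T\|\le2p$, and $T(1,1)=(-1,1)$. For $0<t\le1$, the operator $A=\frac14\big(\frac t{2p}T+t^qI\big)$ is $1$-isa of order $q$. For any fixed $\lambda>0$, the map $I-\lambda A$ multiplies the norm of $(1,1)$ by
$$1+\frac{p-1}2\Big(\frac{\lambda t}{8p}\Big)^2+o(t^2),$$
which exceeds $1$ for small $t$.

## 4. Applications and Illustrations

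### 4.1. Application to the rate of the forward iteration

For averaged maps with a fixed point, the residual after $n$ steps is $O(n^{-1/2})$ in every Banach space [2]. Below the threshold, linear operators obey a better bound, and Lemma 3.3 shows that its exponent is exact.

**Theorem 4.1.** *Let $2\le q<q_*$. For every sufficiently small fixed $\lambda>0$,*
$$\sup_A\|A(I-\lambda A)^n\|=n^{-1/s+o(1)}\qquad(n\to\infty),$$
*where the supremum is over all linear $1$-isa operators of order $q$ on $E$.*

*Proof.* Here constants may depend on $\lambda$. Since $s<2$, for small $\lambda$ we have $|1-\lambda z|\le e^{-c|z|^s}$ on $\partial G$. As in (3.7),
$$\|A^k(I-\lambda A)^n\|\le C_kn^{-(k+1-s)/s}.$$
Also $\|(I-\lambda A)^n\|\le2$ by Lemma 3.6. Lemma 2.2 with $k$ arbitrarily large gives the upper bound.

For the lower bound, use Lemma 3.3 with $k=\lceil n^{1/(d\sigma)}\rceil$. For large $n$,
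$$\|A_k(I-\lambda A_k)^n\|\ge|\mu_k|\,|1-\lambda\mu_k|^n\ge cn^{-1/\sigma}(1-C/n)^n.$$
Since $\sigma$ may be arbitrarily close to $s$, the proof is complete. ∎

### 4.2. An example in $L_5([-1,1])$

**Example 4.2.** In the space used for the Banach space experiment in [1], we have $\chi=36/25$ and $q_*=25/7$. Table 1 lists what our results give for linear $A$ and $B=0$.

Table 1. Worst-case behaviour in $L_5([-1,1])$ with a small constant step

| Order $q$ | $s$ | Algorithm 1.1 | Residual of the forward iteration |
|---|---|---|---|
| 2 | $72/47$ | converges | $n^{-47/72+o(1)}$ |
| 3 | $54/29$ | converges | $n^{-29/54+o(1)}$ |
| 4 | $48/23$ | can diverge | can grow geometrically |
| 5 | $9/4$ | can diverge | can grow geometrically |

The parameters of that experiment are $\lambda_n=1/64$, $\beta_n=1/(1000n)$, $\gamma_n=(n+1)^{-8}$ and $\epsilon_n=(n+1)^{-6}$. They satisfy (C1)–(C3), so they produce divergent sequences for suitable operators of order $4$ or $5$, however large $\alpha$ is.

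## 5. Conclusion

In $L_p([-1,1])$, $p>2$, the convergence theorem for Algorithm 1.1 cannot be extended to any order above $q_*=\max\{2,2p^2/(3p-1)\}$. In particular it fails for the order $p$ stated in [1]. For commuting linear problems it extends to every order $2\le q<q_*$.

When $p\le(3+\sqrt5)/2$, this answers the question for all orders $q\ge2$, including nonlinear problems. For larger $p$ we have not decided the endpoint $q=q_*$, nor whether Theorem 3.7 holds for nonlinear or noncommuting operators of order $2<q<q_*$.
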